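\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hb}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\rms}[1]{\|#1\|_{L^2}}

\title{\LARGE\bfseries A Short Proof of $\epsilon^{-2}$ Sample Complexity for\\ Single-Loop Actor--Critic by Counting Visits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\allowdisplaybreaks

\begin{abstract}
We give a short, self-contained proof of the last-iterate bounds of Hamza and Chen for single-loop, single-timescale off-policy actor--critic. The proof covers their three actors, both critics and all their stepsize schedules, with the same constants in the bounds. One correction to the statement, in the temperature condition for natural policy gradient, is needed, and we show that the theorem fails without it.

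The simplification comes from never averaging the critic over the stationary distribution. Conditioned on the current state--action pair, the critic's noise is a martingale difference, and its error is multiplied by a nonnegative matrix with row sums at most one. Products of these matrices contract according to how often each pair is visited, whatever the actor does. No mixing estimate or weighted norm is needed. The argument also applies directly to periodic chains and removes the logarithm from the sample complexity.
\end{abstract}

\section{Introduction}\label{sec:intro}

An actor--critic method \cite{KT99} maintains a policy and an estimate of its value. In a single-loop implementation both change after every sample, so the critic chases a target that is moved by the critic's own errors. Hamza and Chen \cite{HC26} state that a tabular off-policy method of this kind finds an $\epsilon$-optimal policy from $\tilde{\mathcal O}(\epsilon^{-2})$ samples, assuming only that some policy induces an irreducible chain.

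Most of their proof concerns the critic. They compare its update with the stationary average of that update in a weighted $\ell_2$ norm. The difference is Markovian noise that depends on a moving policy and on possibly unbounded iterates. To bound it, they go back by one mixing time and estimate six terms, and they do this separately for each of two critics. This raises the question: \textit{Is the comparison with the stationary average needed at all?} We show that it is not.

\subsection{Main Contributions}

$\bullet$ \textbf{A Short Proof of the Same Bounds}: We prove the main theorem of \cite{HC26}, restated as Theorem~\ref{thm:main}, in Section~\ref{sec:proof}. Apart from elementary inequalities, we use only basic properties of Bellman operators and the ergodic theorem for finite chains. The bounds turn out to hold with the mixing time replaced by $1$, which gives $\mathcal O(\epsilon^{-2})$ sample complexity (Corollary~\ref{cor:complexity}).

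\noindent$\bullet$ \textbf{Technical Contributions}: One counting argument (Lemma~\ref{lem:product}) replaces the analysis of Markovian noise. It holds for every adapted sequence of policies. We therefore need no Lipschitz estimates for the update operators and no comparison of iterates a mixing time apart. The two critics differ only in a variance constant, so they are treated together. We also avoid the claim in \cite{HC26} that a single weighted $\ell_2$ norm makes the averaged update contractive for all policies. That claim fails in general (Appendix~\ref{app:norm}), so the present proof also closes a gap.

\subsection{Related Literature}

\textbf{Single-Loop Actor--Critic.} The algorithm and the theorem are those of \cite{HC26}, and we know of no other proof. We keep two of their ideas: the inequalities for the actor, and the absorption of each coupling error into the other iterate's drift, which they call cross-domination. Small-gain arguments of this type were used for actor--critic in \cite{OG23}. We rederive the actor inequalities from the performance difference identity of Kakade and Langford \cite{KL02}. The temperature estimates are due to Chen and Maguluri \cite{CM22}. Related guarantees for other algorithms use momentum \cite{KD26} or one batched temporal-difference (TD) update per policy step \cite{LCLW26,CLSW26}.

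\textbf{Asynchronous Stochastic Approximation.} Our tools for the critic all have precedents. Subtracting a running average of the noise goes back at least to Tsitsiklis \cite{Tsi94}. It gives finite-time bounds in \cite{BC24,Cha25}, and Chandak \cite{Cha26} uses it to handle nonsmooth norms and unbounded iterates. Counting visits in blocks is standard for $Q$-learning \cite{EM03,LWCGC20}, and the matrix viewpoint is close to that of \cite{LHH21}. Reducing an error bound to the stability of a random matrix product is the approach of \cite{GL95,DMNSW21}. Peng \cite{Pen26a,Pen26b} obtains sharp bounds on possibly periodic chains for TD-learning with a fixed policy and for $Q$-learning.

\textbf{In summary,} what is new here is the observation that these tools give a tracking bound that is uniform over the actor's choices, and that this bound suffices for the theorem.

\subsection{Preliminaries}

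Consider a Markov decision process with $n$ states, $m$ actions, transition kernel $p$, rewards $\mathcal R(s,a)\in[0,1]$ and discount factor $\gamma\in(0,1)$. Put $\beta=1-\gamma$. For a policy $\pi$, let $P_\pi$ be the stochastic matrix with entries $P_\pi((s,a),(s',a'))=p(s'|s,a)\pi(a'|s')$. The Bellman operators on $\mathbb R^{mn}$ are
\[
\Hb_\pi Q=\mathcal R+\gamma P_\pi Q,\qquad
[\Hb Q](s,a)=\mathcal R(s,a)+\gamma\sum_{s'}p(s'|s,a)\max_{a'}Q(s',a').
\]
They are monotone $\gamma$-contractions in the sup norm, and $\Hb_\pi Q\le\Hb Q$. Their fixed points satisfy $0\le Q^\pi\le Q^*\le\one/\beta$ \cite{Put94}.

Inequalities between vectors or matrices are entrywise. We write $\|\cdot\|$ for the sup norm and for its operator norm, the largest absolute row sum. For a random vector $Z$ we write $\rms{Z}=(\E\|Z\|^2)^{1/2}$.

\section{Main Results}

Section~\ref{sec:algo} recalls the algorithm, Section~\ref{sec:rates} states the bounds, and Section~\ref{sec:proof} proves them in full.

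\subsection{Algorithm}\label{sec:algo}

The data are one trajectory $X_t=(S_t,A_t)$ of a behavior policy $\pi_b$ with $\pi_{b,\min}:=\min_{s,a}\pi_b(a|s)>0$. Let $\ev_t\in\mathbb R^{mn}$ be the indicator vector of $X_t$. Starting from any $\pi_0$ and from $Q_0=0$, the algorithm iterates
\begin{equation}\label{eq:alg}
\pi_{t+1}=(1-\omega_t)\pi_t+\omega_t\tilde\pi_t,\qquad
Q_{t+1}=Q_t+\alpha_t\big(\mathcal R(X_t)+\gamma\widehat V_t-Q_t(X_t)\big)\ev_t .
\end{equation}

\textbf{The Actor.} Let $a_{t,s}$ maximize $Q_t(s,\cdot)$, and let $\tau_t\ge0$ be a temperature. There are three choices of $\tilde\pi_t$:
\begin{align*}
\text{natural policy gradient (NPG):}\quad&\tilde\pi_t(a|s)\propto\pi_t(a|s)\exp(Q_t(s,a)/\tau_t),\\
\text{softmax:}\quad&\tilde\pi_t(a|s)\propto\exp(Q_t(s,a)/\tau_t),\\
\text{$\epsilon$-greedy, with $\tau_t\le1$:}\quad&\tilde\pi_t(a|s)=\tau_t/m+(1-\tau_t)1_{\{a=a_{t,s}\}}.
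\end{align*}
In each case $\tau_t=0$ means the greedy policy.

\textbf{The Critic.} The importance sampling (IS) and expected TD (ETD) critics use, respectively,
\[
\widehat V_t=\frac{\pi_{t+1}(A_{t+1}|S_{t+1})}{\pi_b(A_{t+1}|S_{t+1})}\,Q_t(X_{t+1}),
\qquad
\widehat V_t=\sum_a\pi_{t+1}(a|S_{t+1})\,Q_t(S_{t+1},a).
\]
Let $\F_t=\sigma(X_0,\dots,X_t)$. The temperature and the tie-breaking at time $t$ may depend on $\F_t$. Thus $Q_t$ and $\pi_{t+1}$ are $\F_t$-measurable.

\subsection{Convergence Rates}\label{sec:rates}

\begin{assumption}\label{as:irr}
Some policy induces an irreducible chain on the states.
\end{assumption}

Any transition that is possible under some policy is possible under $\pi_b$. Hence $\{S_t\}$ is irreducible, with a stationary law $\mu_b$ whose smallest entry $\mu_{b,\min}$ is positive. The chain $\{X_t\}$ is then irreducible too, with stationary probabilities $\mu_b(s)\pi_b(a|s)\ge d:=\mu_{b,\min}\pi_{b,\min}$.

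For an integer $L$, let $N_j$ be the number of visits to the least visited pair during the times $j,\dots,j+L-1$. The ergodic theorem \cite[Theorem 1.10.2]{Nor97} says that the visit frequencies of a finite irreducible chain converge almost surely to the stationary probabilities, from any starting point. By bounded convergence and the Markov property, we can therefore fix $L$ such that
\begin{equation}\label{eq:visits}
\E[N_j\mid\F_j]\ge dL/2\qquad\text{for all }j.
\end{equation}
This is our only use of Assumption~\ref{as:irr}. Put $v=1/\pi_{b,\min}$ for IS and $v=1$ for ETD, and define
\[
\kappa=\frac{\beta d}{10},\qquad
\tilde C_r=\frac{\beta^3\kappa^2}{96},\qquad
\bar\alpha=\min\Big\{\frac1L,\frac{\kappa^2}{64v}\Big\}.
\]

The stepsizes are $\alpha_t=\alpha(t+h)^{-\eta}$ and $\omega_t=\omega(t+h)^{-\eta}$, where $\alpha,\omega,h>0$ and $\eta\in[0,1]$. Their ratio is $C_r=\omega/\alpha$. As in \cite{HC26}, ``small enough stepsizes'' means that $\alpha$ is small if $\eta=0$ and that $h$ is large if $\eta>0$. Explicitly, we require
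\begin{equation}\label{eq:small}
\alpha_0\le\bar\alpha,\qquad h\ge5\ \text{ if }\eta=1,\qquad h^{1-\eta}\ge\frac{4\eta}{\beta\omega}\ \text{ if }0<\eta<1 .
\end{equation}

\begin{condition}\label{cond:temp}
Fix $\tau\ge0$ and put $\chi_t=\tau(t+h)^{-\eta/2}$. For NPG, softmax and $\epsilon$-greedy, respectively,
\[
\tau_t\le\frac{\chi_t}{\log(1/\min_s\pi_t(a_{t,s}|s))},\qquad
\tau_t\le\frac{\chi_t}{\log m},\qquad
\tau_t\le\frac{\chi_t}{2\gamma\|Q_t\|}.
\]
A zero denominator imposes no restriction.
\end{condition}

The NPG condition is printed in \cite{HC26} with $\max_a\pi_t(a|s)$ in place of $\pi_t(a_{t,s}|s)$. We use the form in \cite{CM22}, the work that \cite{HC26} invokes at this step. With the printed form the theorem is false (Appendix~\ref{app:npg}).

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{as:irr}, Condition~\ref{cond:temp} and \eqref{eq:small} hold, and that $C_r\le\tilde C_r$. Take any integers $T\ge K\ge0$ and any $z\ge1$. Put $\mathrm{MSE}_T=\E\|Q^*-Q^{\pi_T}\|^2$ and
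\[
M_{\rm critic}=\begin{dcases}mn\beta^{-3}\pi_{b,\min}^{-3}\mu_{b,\min}^{-1}&\text{for IS},\\ \beta^{-2}&\text{for ETD},\end{dcases}
\qquad
M'=\frac{6\tau^2}{\beta^3}+\frac{216M_{\rm critic}\,z\,\omega}{C_r^2}.
\]
\begin{enumerate}[(1)]
\item If $\eta=0$, then
\[
\mathrm{MSE}_T\le\frac3{\beta^2}\Big(1-\frac{\beta\omega}2\Big)^{T-K}+\frac{12\tau^2}{\beta^4}+\frac{432M_{\rm critic}\,\omega z}{\beta C_r^2}.
\]
\item If $\eta=1$, then
\[
\mathrm{MSE}_T\le\frac3{\beta^2}\Big(\frac{K+h}{T+h}\Big)^{\beta\omega/2}+
\begin{dcases}
\frac{8M'\omega}{(2-\beta\omega)(T+h)^{\beta\omega/2}},&\beta\omega<2,\\
\frac{M'\omega\log(T+h)}{T+h},&\beta\omega=2,\\
\frac{8eM'\omega}{(\beta\omega-2)(T+h)},&\beta\omega>2.
\end{dcases}
\]
\item If $0<\eta<1$, then
\[
\mathrm{MSE}_T\le\frac3{\beta^2}\exp\Big[-\frac{\beta\omega}{2(1-\eta)}\big((T+h)^{1-\eta}-(K+h)^{1-\eta}\big)\Big]+\frac{4M'}{\beta(T+h)^\eta}.
\]
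\end{enumerate}
\end{theorem}

The theorem of \cite{HC26} is the case $z=z_T$ and $K=\min\{t:t\ge z_t\}$, where $z_t\ge1$ is the mixing time of $\{S_t\}$ at precision $\omega_t$. The best choice is $z=1$ and $K=0$. Their statement asks only that a threshold $\tilde C_r(n,m,p,\gamma,\pi_b)>0$ exist. Ours has order $\beta^5d^2$, while the lower bound used in their appendix has order $\beta^5d^2/(mn)$.

\begin{corollary}\label{cor:complexity}
Suppose that Assumption~\ref{as:irr} and Condition~\ref{cond:temp} hold, with $\tau\le1$. There are harmonic stepsizes, independent of $\epsilon$, for which $\E\|Q^*-Q^{\pi_T}\|<\epsilon$ after
\[
T=\mathcal O\Big(\frac{v}{(1-\gamma)^{13}\pi_{b,\min}^3\mu_{b,\min}^3\,\epsilon^2}+\frac{h}{(1-\gamma)\epsilon}\Big)
\]
samples.
\end{corollary}

The second term is of lower order as $\epsilon\to0$, and its counterpart is omitted in \cite{HC26}. Compared with their bounds, the first term has no logarithm, no explicit factor of $mn$, and smaller exponents.

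\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof}

The actor affects the critic's error bound only through the movement of the target,
\[
\delta_t=Q^{\pi_{t+1}}-Q^{\pi_t}.
\]
We bound $\delta_t$, show that the critic tracks any slowly moving target, and add the two estimates. Throughout, we assume the hypotheses of Theorem~\ref{thm:main}, except that $C_r\le\tilde C_r$ is relaxed to
\begin{equation}\label{eq:ratio}
C_r\le\beta^3\kappa/16
\end{equation}
until the final comparison of constants. Note that $\omega_t\le\alpha_t\le1$ and $\kappa\le1/10$.

\subsubsection{Analysis of the Actor}

\begin{proposition}\label{prop:actor}
Let $\zeta_t=2\|Q_t-Q^{\pi_t}\|+\chi_t$. On every sample path, $\|\delta_t\|\le\omega_t/\beta^2$ and
\[
\|Q^*-Q^{\pi_{t+1}}\|\le(1-\beta\omega_t)\|Q^*-Q^{\pi_t}\|+\frac{\omega_t}\beta\zeta_t,
\qquad
\|\delta_t\|\le\frac{\omega_t}\beta\big(\|Q^*-Q^{\pi_t}\|+\zeta_t\big).
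\]
\end{proposition}

\begin{proof}
We first check that $\tilde\pi_t$ is nearly greedy. Fix $s$. If $\tilde\pi_t(a|s)=\pi'(a)e^{Q_t(s,a)/\tau_t}/Z$ for a distribution $\pi'$ and a normalizer $Z$, then
\[
\sum_a\tilde\pi_t(a|s)Q_t(s,a)=\tau_t\log Z+\tau_t\,\mathrm{KL}\big(\tilde\pi_t(\cdot|s)\,\|\,\pi'\big)\ge Q_t(s,a_{t,s})-\tau_t\log\frac1{\pi'(a_{t,s})}.
\]
This covers NPG and softmax. The $\epsilon$-greedy policy loses at most $2\tau_t\|Q_t\|$ against the maximum. In all three cases, Condition~\ref{cond:temp} gives $\Hb_{\tilde\pi_t}Q_t\ge\Hb Q_t-\chi_t\one$. Both operators are nonexpansive, and $\Hb Q^{\pi_t}\le Q^*$, so
\begin{equation}\label{eq:greedy}
\Hb Q^{\pi_t}-\zeta_t\one\le\Hb_{\tilde\pi_t}Q^{\pi_t}\le Q^*.
\end{equation}

Since $\Hb_\pi$ is affine in $\pi$, the Bellman equations give
\[
(I-\gamma P_{\pi_{t+1}})\delta_t=\Hb_{\pi_{t+1}}Q^{\pi_t}-Q^{\pi_t}=\omega_t\big(\Hb_{\tilde\pi_t}Q^{\pi_t}-Q^{\pi_t}\big).
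\]
The inverse $\sum_{k\ge0}\gamma^kP_{\pi_{t+1}}^k$ is at least $I$ and has row sums $1/\beta$. Both vectors in the last bracket have entries in $[0,1/\beta]$, so $\|\delta_t\|\le\omega_t/\beta^2$. By \eqref{eq:greedy} and $\Hb Q^{\pi_t}-Q^{\pi_t}\ge0$, we also have
\[
\omega_t(\Hb Q^{\pi_t}-Q^{\pi_t})-\frac{\omega_t}\beta\zeta_t\one\le\delta_t\le\frac{\omega_t}\beta\|Q^*-Q^{\pi_t}\|\one .
\]
This yields the other bound on $\|\delta_t\|$. The left inequality also gives
\[
0\le Q^*-Q^{\pi_{t+1}}\le(1-\omega_t)(Q^*-Q^{\pi_t})+\omega_t(\Hb Q^*-\Hb Q^{\pi_t})+\frac{\omega_t}\beta\zeta_t\one,
\]
and the remaining claim follows because $\Hb$ is a $\gamma$-contraction.
\end{proof}

\subsubsection{Analysis of the Critic}

For both critics, $\E[\widehat V_t\mid\F_t]=[P_{\pi_{t+1}}Q_t](X_t)$ and $\E[\widehat V_t^2\mid\F_t]\le v\|Q_t\|^2$. For IS, the second fact follows from $\sum_a\pi(a|s)^2/\pi_b(a|s)\le1/\pi_{b,\min}$. Hence $\xi_t=\gamma(\widehat V_t-\E[\widehat V_t\mid\F_t])$ satisfies
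\begin{equation}\label{eq:noise}
\E[\xi_t\mid\F_t]=0,\qquad\E[\xi_t^2\mid\F_t]\le v\|Q_t\|^2 .
\end{equation}
Substituting $\mathcal R=(I-\gamma P_{\pi_{t+1}})Q^{\pi_{t+1}}$ in \eqref{eq:alg} gives
\begin{equation}\label{eq:error}
Q_{t+1}-Q^{\pi_{t+1}}=B_t(Q_t-Q^{\pi_t}-\delta_t)+\alpha_t\xi_t\ev_t,
\qquad
B_t:=I-\alpha_t\ev_t\ev_t^\top(I-\gamma P_{\pi_{t+1}}).
\end{equation}
The matrix $B_t$ is $\F_t$-measurable, with $B_t\ge(1-\alpha_t)I$ and $B_t\one\le\one$. Therefore
\begin{equation}\label{eq:B}
\|B_t\|\le1,\qquad\|B_t-(1-\alpha_t)I\|\le\alpha_t .
\end{equation}
The key fact is that the products $\Phi_{k,T}=B_{T-1}\cdots B_k$, with $\Phi_{T,T}=I$, contract regardless of the policies that appear in them.

\begin{lemma}\label{lem:product}
For $0\le k\le T$, we have $\E\big[\|\Phi_{k,T}\|^2\mid\F_k\big]^{1/2}\le2\prod_{t=k}^{T-1}(1-\kappa\alpha_t)$.
\end{lemma}

\begin{proof}
Consider a block of times $j,\dots,j+L-1$, and let $y_t=\Phi_{j,t}\one$. The matrices are nonnegative, so $\|\Phi_{j,t}\|=\|y_t\|$ and $0\le y_t\le\one$. Step $t$ changes only the coordinate $i=X_t$. Since $P_{\pi_{t+1}}y_t\le\one$, that coordinate satisfies
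\[
y_{t+1}(i)-\gamma\le(1-\alpha_t)\big(y_t(i)-\gamma\big).
\]
Every coordinate starts at $1$ and is visited at least $N_j$ times in the block. Hence
\[
\|\Phi_{j,j+L}\|^2\le\|\Phi_{j,j+L}\|\le\gamma+\beta e^{-\alpha_{j+L}N_j}\le1-\tfrac12\beta\alpha_{j+L}N_j,
\]
where the last step uses $\alpha_{j+L}N_j\le\alpha_0L\le1$. By \eqref{eq:visits} and $\beta d=10\kappa$,
\[
\E\big[\|\Phi_{j,j+L}\|^2\mid\F_j\big]\le\exp\big(-\tfrac52\kappa L\alpha_{j+L}\big).
\]
Cut the times $k,\dots,T-1$ into $r=\lfloor(T-k)/L\rfloor$ blocks and a remainder, whose product has norm at most $1$. The stepsizes are nonincreasing and $L\alpha_k\le1$, so $\sum_{l=1}^rL\alpha_{k+lL}\ge\sum_{t=k}^{T-1}\alpha_t-1$. Conditioning block by block gives
\[
\E\big[\|\Phi_{k,T}\|^2\mid\F_k\big]^{1/2}\le e^{5\kappa/4}\prod_{t=k}^{T-1}e^{-5\kappa\alpha_t/4}.
\]
Finally, $e^{5\kappa/4}\le2$, and $e^{-5x/4}\le1-x$ for $x\in[0,1/10]$.
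\end{proof}

\begin{proposition}\label{prop:critic}
There are deterministic $b_t,\sigma_t\ge0$, with $b_0=2/\beta$ and $\sigma_0=0$, such that $\rms{Q_t-Q^{\pi_t}}\le b_t+\sigma_t$ and
\begin{align}
b_{t+1}&=(1-\kappa\alpha_t)b_t+2\alpha_t\sigma_t+2\rms{\delta_t},\label{eq:b}\\
\sigma_{t+1}^2&\le(1-\alpha_t)\sigma_t^2+16v\alpha_t^2/\beta^2.\label{eq:sigma}
\end{align}
\end{proposition}

\begin{proof}
Average the noise by setting $W_0=0$ and $W_{t+1}=(1-\alpha_t)W_t+\alpha_t\xi_t\ev_t$. Let $\sigma_t^2=\E\|W_t\|_2^2$, with the Euclidean norm, so that $\rms{W_t}\le\sigma_t$. Define $b_t$ by \eqref{eq:b}.

By \eqref{eq:error}, the remainder $Y_t=Q_t-Q^{\pi_t}-W_t$ satisfies
\[
Y_{t+1}=B_tY_t+Z_t,\qquad Z_t:=\big(B_t-(1-\alpha_t)I\big)W_t-B_t\delta_t .
\]
Thus $Y_T=\Phi_{0,T}Y_0+\sum_{t<T}\Phi_{t+1,T}Z_t$. Here $\|Y_0\|\le1/\beta$, and $Z_t$ is $\F_t$-measurable with $\rms{Z_t}\le\alpha_t\sigma_t+\rms{\delta_t}$ by \eqref{eq:B}. Apply the triangle inequality in $L^2$, and then Lemma~\ref{lem:product} conditionally in each term:
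\[
\rms{Y_T}\le\frac2\beta\prod_{j=0}^{T-1}(1-\kappa\alpha_j)+\sum_{t<T}2\big(\alpha_t\sigma_t+\rms{\delta_t}\big)\prod_{j=t+1}^{T-1}(1-\kappa\alpha_j)=b_T .
\]
This proves $\rms{Q_t-Q^{\pi_t}}\le b_t+\sigma_t$. Together with \eqref{eq:noise}, it gives
\[
\sigma_{t+1}^2=(1-\alpha_t)^2\sigma_t^2+\alpha_t^2\,\E\xi_t^2\le(1-\alpha_t)\sigma_t^2+v\alpha_t^2(1/\beta+b_t+\sigma_t)^2 .
\]
So \eqref{eq:sigma} holds whenever $b_t\le2/\beta$ and $\sigma_t\le\kappa/(2\beta)$. These two bounds hold at $t=0$, and they persist by induction. Indeed, \eqref{eq:sigma} preserves the second because $16v\alpha_t\le\kappa^2/4$. Equation \eqref{eq:b} preserves the first because $2\alpha_t\sigma_t$ and $2\rms{\delta_t}\le2\omega_t/\beta^2$ are each at most $\kappa\alpha_t/\beta$.
\end{proof}

\subsubsection{Cross Domination}

Only deterministic scalar recursions remain. Put
\[
\theta_t=\frac{\beta\omega_t}2,\qquad M=\frac{6\tau^2}{\beta^3}+\frac{216\,v\,\omega}{\beta^2C_r\tilde C_r}.
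\]

\begin{lemma}\label{lem:drift}
There are numbers $V_t\ge\mathrm{MSE}_t$ with $V_0\le3/\beta^2$ and $V_{t+1}\le(1-\theta_t)V_t+\omega M(t+h)^{-2\eta}$.
\end{lemma}

\begin{proof}
Let $g_t=\rms{Q^*-Q^{\pi_t}}$ and $\bar\zeta_t=2b_t+2\sigma_t+\chi_t\ge\rms{\zeta_t}$. Let $\lambda=4C_r/(\beta\kappa)$, so that $\lambda\le\beta^2/4$ by \eqref{eq:ratio}. Taking $L^2$ norms in Proposition~\ref{prop:actor} and using \eqref{eq:b}, we get
\begin{align*}
g_{t+1}&\le g_t-2\theta_tg_t+\frac{\omega_t}\beta\bar\zeta_t,\\
\lambda b_{t+1}&\le\lambda b_t-\frac{4\omega_t}\beta b_t+\frac{8\omega_t}{\beta\kappa}\sigma_t+\theta_t(g_t+\bar\zeta_t).
\end{align*}
Add these inequalities. Since $\theta_t\le\omega_t/(2\beta)$, $3\le1/\kappa$ and $\lambda\le1$, the sum $u_t=g_t+\lambda b_t$ satisfies
\[
u_{t+1}\le u_t-\theta_tg_t-\frac{\omega_t}\beta b_t+\frac{\omega_t}\beta\Big(\frac32\chi_t+\frac{9\sigma_t}\kappa\Big)
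\le(1-\theta_t)u_t+\theta_t\,\frac{3\chi_t+18\sigma_t/\kappa}{\beta^2}.
\]
Convexity of the square and the inequality $(x+y)^2\le\frac43x^2+4y^2$ give
\[
u_{t+1}^2\le(1-\theta_t)u_t^2+\frac{6\omega_t\chi_t^2}{\beta^3}+\frac{\Gamma\alpha_t}2\sigma_t^2,
\qquad
\Gamma:=\frac{1296\,C_r}{\beta^3\kappa^2}=\frac{27C_r}{2\tilde C_r}.
\]
Set $V_t=u_t^2+\Gamma\sigma_t^2\ge g_t^2$. Adding $\Gamma$ times \eqref{eq:sigma} and using $\theta_t\le\alpha_t/2$, we obtain
\[
V_{t+1}\le(1-\theta_t)V_t+\frac{6\omega_t\chi_t^2}{\beta^3}+\frac{216\,v\,C_r\alpha_t^2}{\beta^2\tilde C_r}=(1-\theta_t)V_t+\frac{\omega M}{(t+h)^{2\eta}}.
\]
Also, $V_0\le(1+2\lambda)^2/\beta^2\le3/\beta^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $q=\beta\omega/2$ and $x=t+h$, so that $\theta_t=qx^{-\eta}\le1$. Lemma~\ref{lem:drift} gives
\begin{equation}\label{eq:master}
\mathrm{MSE}_T\le\frac3{\beta^2}\prod_{t=0}^{T-1}(1-\theta_t)+\omega M\,r_T,
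\qquad\text{where } r_0=0,\quad r_{t+1}=(1-\theta_t)r_t+x^{-2\eta}.
\end{equation}
The product is at most $(1-q)^{T-K}$ if $\eta=0$, and at most $\exp\big(-q\int_{K+h}^{T+h}y^{-\eta}\,dy\big)$ in general. This gives the first term of each bound. Moreover $M\le M'$, because $v/\beta^2\le M_{\rm critic}$, $C_r\le\tilde C_r$ and $z\ge1$. It remains to bound $r_T$.

If $\eta=1$ and $q<1$, then $(1+1/x)^q(1-q/x)\le1$ and $x+1\le2x$. Hence $(x+1)^qr_{t+1}\le x^qr_t+4(x+1)^{q-2}$, and summing gives $r_T\le4(T+h)^{-q}/(1-q)$.

In the other cases, define $f$ as follows:
\[
\begin{array}{c|cccc}
&\eta=0&\ 0<\eta<1\ &\ \eta=1,\ q=1\ &\ \eta=1,\ q>1\\ \hline
f(x)&1/q&2/(qx^\eta)&(\log x)/x&1/((q-1)x)
\end{array}
\]
By \eqref{eq:small}, each $f$ is nonnegative and convex on $[h,\infty)$, and satisfies $f'(x)\ge-qx^{-\eta}f(x)+x^{-2\eta}$ there. (This is an equality except when $0<\eta<1$, where it reads $x^{1-\eta}\ge2\eta/q$.) Therefore
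\[
f(x+1)\ge f(x)+f'(x)\ge(1-\theta_t)f(x)+x^{-2\eta},
\]
and $r_T\le f(T+h)$ by induction. Substituting these bounds in \eqref{eq:master} proves (1)--(3), with $2$ in place of $8e$ in the last case of (2).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:complexity}]
Inequality \eqref{eq:master} and the bounds on $r_T$ need only \eqref{eq:ratio} in place of $C_r\le\tilde C_r$. Take $\eta=1$, $\omega=4/\beta$, $C_r=\beta^3\kappa/16$ and $h=\max\{5,\alpha/\bar\alpha\}$. Then $q=2$, so
\[
\mathrm{MSE}_T\le\frac{3h^2}{\beta^2(T+h)^2}+\frac{\omega M}{T+h},
\qquad
\omega M=\mathcal O\Big(\frac v{\beta^{10}\kappa^3}\Big)=\mathcal O\Big(\frac v{\beta^{13}d^3}\Big).
\]
The claim follows from $\E\|Q^*-Q^{\pi_T}\|\le\mathrm{MSE}_T^{1/2}$.
\end{proof}

\section{Conclusion}

The bounds of \cite{HC26} follow from one identity for the actor, a count of visits for the critic, and a weighted sum of the resulting scalar recursions. The speed at which the behavior chain explores enters only through $d$ and the block length $L$. We have not estimated $L$, which restricts the initial stepsize but does not appear in the leading term of the sample complexity.

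The powers of $1-\gamma$ and $d$ in Corollary~\ref{cor:complexity} are unlikely to be optimal. The proof also depends on the matrices $B_t$ being nonnegative, a property that general function approximation does not preserve.

\appendix

\section{Discussion of the Original Statement and Proof}

The two examples below are not used in the proof. Each has one state, two actions and a uniform behavior policy.

\subsection{The Temperature Condition for Natural Policy Gradient}\label{app:npg}

Suppose that the NPG condition is read as printed in \cite{HC26}, with $\max_a\pi_t(a|s)$. This maximum is at least $1/2$, so under constant stepsizes the choice $\tau_t=\tau$ is allowed.

Take rewards $0$ and $1$, $\gamma=1/2$, $\tau=1/100$ and the ETD critic. Let $p_t$ be the probability that $\pi_t$ gives to the better action, so that $\|Q^*-Q^{\pi_t}\|=1-p_t$. By induction the entries of $Q_t$ stay in $[0,2]$, and hence $p_{t+1}\le(1+\omega e^{200})p_t$. Choose $p_0=\frac12\exp(-22e^{200})$ and $T=\lceil20/\omega\rceil+1$. Then $\omega T\le22$, so $p_T\le1/2$ and $\mathrm{MSE}_T\ge1/4$.

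In this example the mixing time and $K$ both equal $1$. For any fixed $C_r$, the claimed bound is at most $12e^{-5}+192\tau^2+\mathcal O(\omega)$, which is below $1/4$ for all small $\omega$. So the printed condition does not suffice, even when $\pi_0$ has full support.

\subsection{Weighted Euclidean Norms}\label{app:norm}

Part (1) of the first lemma in \cite[Section 2.3.2]{HC26} asserts that, for a single positive weight vector $\nu$, the averaged update $\bar F(\cdot,\pi)$ is a contraction in $\|Q\|_\nu=(\sum_i\nu_iQ(i)^2)^{1/2}$ for every policy $\pi$. The critic's Lyapunov function there is built from this norm.

Take zero rewards and $\gamma=0.9$, so that $\bar F(Q,\pi)=\frac12(Q+\gamma P_\pi Q)$ and $\bar F(0,\pi)=0$. Given $\nu$, label the actions so that $\nu_1\le\nu_2$, and let $\pi$ always choose the first. For $Q=(2,1)$ we get $\bar F(Q,\pi)=(1.9,1.4)$, and
\[
\|\bar F(Q,\pi)\|_\nu^2-\|Q\|_\nu^2=0.96\,\nu_2-0.39\,\nu_1>0 .
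\]
Thus no weight vector works for all policies. Lemma~\ref{lem:product} supplies the required uniformity in the sup norm instead.

\end{document}
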